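# The Smoothed Size of Polyhedral Projections and Parametric Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a polyhedron in $\mathbb R^d$ given by $n>d$ inequalities, whose rows have norm at most one before independent Gaussian noise of standard deviation $\sigma\le(2d\ln n)^{-1/2}$ is added. We show that its projection onto any fixed subspace of dimension $k\ge2$ has $O(k^{1/4}d^{3/2}\ln n/\sigma)^{k-1}$ faces in expectation. We also show that no bound polynomial in $n$ and $d$ can have a smaller power of $1/\sigma$. For $k=2$ this determines the noise exponent in the Spielman–Teng shadow theorem: it was known to lie between $1/2$ and $3/2$, and it equals $1$. In the same model, the exponent for the number of critical regions of a linear program with $p$ parameters is exactly $p$. For a uniformly random subspace the exponent falls to $(k-1)/2$, up to logarithmic factors.

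## 1 Introduction

This paper determines how the size of a polyhedral projection depends on the amount of noise in the data.

Jones, Kerrigan and Maciejowski [1] showed that projecting a polyhedron and solving a parametric linear program (PLP) are interchangeable tasks. A PLP with $p$ parameters corresponds to a projection onto $k=p+1$ dimensions. In applications such as explicit model predictive control [2], both tasks are limited by the size of the answer, which can be exponential even when $k=2$ [3, 4]. Smoothed analysis asks how much of this size survives a small random perturbation.

For $k=2$ the projection is called a shadow, and its size governs the running time of the parametric simplex method. Spielman and Teng [5] based their analysis of the simplex method on a bound for the expected size of the shadow on a fixed plane. For small $\sigma$, the successive bounds are as follows.

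| Source | Expected shadow size |
|---|---|
| Spielman and Teng [5] | $O(d^3n\,\sigma^{-6})$ |
| Deshpande and Spielman [6] | $O(dn^2\ln n\,\sigma^{-2})$ |
| Vershynin [7] | $O(d^3\sigma^{-4})$ |
| Dadush and Huiberts [8] | $O(d^2\ln^{1/2}n\,\sigma^{-2})$ |
| Huiberts, Lee and Zhang [9] | $O(d^{13/4}\ln^{7/4}n\,\sigma^{-3/2})$ |
| Theorem 2.1 | $O(d^{3/2}\ln n\,\sigma^{-1})$ |

A lower bound of order $\sigma^{-1/2}$, up to logarithms, is proved in [9], together with experiments suggesting that it is not tight. Bach and Huiberts [10] obtained a simplex method with noise dependence $\sigma^{-1/2}$. Like Kelner and Spielman [11], they use partly random planes, so their bound does not cover a prescribed plane.

Less is known for $k>2$. There are smoothed bounds for convex hulls [12] and for Pareto sets of discrete problems [13], and bounds on the number of critical regions for several cost parameters [14]. To our knowledge, the noise exponent for projection onto a fixed subspace has not been determined for any $k\ge2$.

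We show that this exponent is $k-1$. Theorem 2.1 gives the upper bound, for faces of all dimensions, and Theorem 3.1 gives a PLP that attains the exponent. The dependence on $d$ is not claimed to be optimal. As in [5–10], every entry of the constraint matrix is perturbed, so sparsity is not preserved.

Several ingredients have precedents. Anticoncentration of multipliers is used in [8]. The vertices of a polygon are counted through their separation in [9], and separation is derived from multiplier and slack margins in [10]. Our slack estimate extends the estimates for vertices in [9, 10] to all faces. The two main new steps are a linear change of the data that produces the multiplier margin directly, and a packing lemma in arbitrary dimension, based on Minty's parametrization [15]. The lower bound uses the folding construction of Ben-Tal and Nemirovski [16], as does [9], in a form close to [17]. The gain comes from following every basis through the perturbation.

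Section 2 proves the upper bound and then treats random subspaces and computation. Section 3 applies the bound to PLPs and proves that its exponent is sharp. Section 4 gives an example and Sect. 5 concludes.

### 1.1 Definitions and Notation

Let $n>d\ge k\ge2$, $\mathbb X=\mathbb R^k$ and $\mathbb Y=\mathbb R^{d-k}$. We study

$$P\triangleq\{(x,y)\in\mathbb X\times\mathbb Y\mid Cx+Dy\le b\},\qquad b\in\mathbb R^n,$$

and its projection $\pi_{\mathbb X}P$. For a polyhedron $Q$, let $f(Q)$ be the number of faces other than $\emptyset$ and $Q$. A subscript $I$ on a matrix selects the rows in $I$. Unmarked norms are Euclidean, or Frobenius for matrices.

We call $P$ *$\sigma$-smoothed* if it follows either of two models.

- In the *full model*, the entries of $[C\ D\ b]$ are independent Gaussians of standard deviation $\sigma$, and the mean of each row has norm at most one.
- In the *unit model*, $b=\mathbf 1$ and the same is assumed of $[C\ D]$. This is the model of the table above.

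Both models are invariant under rotations of $\mathbb R^d$, so $\mathbb X$ may be any fixed subspace. Put

$$L\triangleq2d\ln n,$$

and note that $L\ge2d\ge4$. We assume throughout that $\sigma\le L^{-1/2}$. For larger $\sigma$ the upper bounds hold with $L^{-1/2}$ in place of $\sigma$, because scaling down the random entries at most dilates $P$.

Almost surely the data are in *general position*: any $d+1$ rows of $[C\ D\ b]$, any $d$ rows of $[C\ D]$ and any $d-k$ rows of $D$ are linearly independent.

If $G$ is a standard Gaussian vector in $\mathbb R^\nu$ and $h$ is fixed, then each of

$$h^TG\le\|h\|\sqrt{2L},\qquad \|G\|^2\le\nu+2\sqrt{\nu L}+2L \tag{1}$$

fails with probability at most $e^{-L}$; for the second, see [18]. It follows that every measurable $F$ with values in $[0,1]$ satisfies

$$\mathbb E F(G+h)\le2\,\mathbb EF(G)+e^{-L}\qquad\text{if }\|h\|\le\frac1{3\sqrt L}. \tag{2}$$

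Indeed, the ratio of the Gaussian densities at $G$ and at $G+h$ is $\exp(h^TG+\|h\|^2/2)$. This is at most $2$ when the first inequality in (1) holds.

## 2 Bounding the Size of a Projection via Multipliers and Slacks

As in [1], the *projection cone* is $W\triangleq\{w\in\mathbb R^n\mid D^Tw=0,\ w\ge0\}$. For $\xi=(x,y,t)\in\mathbb R^{d+1}$, define the slack vector

$$s(\xi)\triangleq bt-Cx-Dy.$$

Let $|\xi|=\|(x,y,t)\|$ in the full model and $|\xi|=\|(x,y)\|$ in the unit model. In both cases $s_j(\xi)$ has variance $\sigma^2|\xi|^2$. For nonempty $I$, the function $|\cdot|$ is a Euclidean norm on the subspace $\{\xi\mid s_I(\xi)=0\}$.

A nonempty set $I\subseteq\{1,\dots,n\}$ is *$(\alpha,\beta)$-active* if there are $w\in W$ and $\xi$, with $\mathbf 1^Tw=1$ and $|\xi|=1$, such that

$$w_i\ge\alpha,\ \ s_i(\xi)=0\quad(i\in I),\qquad w_j=0,\ \ s_j(\xi)\ge\beta\quad(j\notin I). \tag{3}$$

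Let $N(\alpha,\beta)$ be the number of such sets. We will show that faces give $(0,0)$-active sets, that these are not much more likely than sets with positive margins, and that few sets can have positive margins simultaneously. The margins will be

$$\alpha\triangleq\frac{\sigma}{20d^{3/2}\sqrt L},\qquad\beta\triangleq\frac{\sigma}{10L\sqrt{k\ln n}}. \tag{4}$$

**Lemma 2.1** *We have $f(\pi_{\mathbb X}P)\le N(0,0)$. In general position, every $(0,0)$-active set satisfies $d-k+1\le|I|\le d$.*

*Proof* Let $F$ be a nonempty proper face of $\pi_{\mathbb X}P$. Its preimage in $P$ is a face of $P$. The set $I$ of rows that are tight throughout this preimage determines $F$.

The face $F$ is the set of maximizers of a nonzero linear function of $x$. Maximize this function over $P$. An optimal dual solution is a nonzero $w\in W$, and it is supported in $I$ by complementary slackness. Take $\xi=(x,y,1)$ with $(x,y)$ in the preimage, and normalize $w$ and $\xi$. This shows that $I$ is $(0,0)$-active.

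For any active set, the rows of $D_I$ are dependent and $s_I$ has a nontrivial kernel. This gives the bounds on $|I|$. □

The following lemma involves no randomness.

**Lemma 2.2** (Packing Lemma) *Let $0<\eta\le1$, and let $z_1,\dots,z_N,g_1,\dots,g_N$ be unit vectors in $\mathbb R^{k+1}$ such that*

$$g_i^Tz_i=0,\qquad g_i^Tz_j\ge0,\qquad g_i^Tz_j+g_j^Tz_i\ge\eta\quad(i\ne j).$$

*Then $N\le64\,(4/\sqrt\eta)^{k-1}$.*

*Proof* Choose a grid in $[1,2]$ with spacing $2\sqrt\eta$ and at least $1/(2\sqrt\eta)$ points. Consider all points $\lambda z_i-\mu g_i$ with $\lambda,\mu$ in the grid. Two of these with the same index $i$ are at distance at least $2\sqrt\eta$, since $z_i$ and $g_i$ are orthonormal.

For $i\ne j$, put $\Delta z=\lambda z_i-\lambda'z_j$ and $\Delta g=\mu g_i-\mu'g_j$. Then

$$\|\Delta z-\Delta g\|^2\ge-4\,\Delta g^T\Delta z=4(\mu\lambda'g_i^Tz_j+\mu'\lambda g_j^Tz_i)\ge4\eta .$$

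We thus have at least $N/(4\eta)$ disjoint open balls of radius $\sqrt\eta$. They lie in a ball of radius $2\sqrt2+1<4$. Comparing volumes gives $N/(4\eta)\le(4/\sqrt\eta)^{k+1}$. □

To obtain the multiplier margin, we dilate the tight rows about their centroid.

**Lemma 2.3** *For every $I$ with $1\le|I|\le d$,*

$$\Pr[I\text{ is }(0,\beta)\text{-active}]\le2\Pr[I\text{ is }(\alpha,\beta)\text{-active}]+2e^{-L}.$$

*Proof* Let $\Pi$ be the orthogonal projector of $\mathbb R^I$ onto $\mathbf 1^\perp$, and put

$$S=\frac{\sqrt d}{\sigma},\qquad\delta=\frac1{10S\sqrt L},\qquad T=\mathrm{Id}+\delta\Pi .$$

Transform the data by replacing $[C\ D\ b]_I$ with $T[C\ D\ b]_I$. Since $T\mathbf 1=\mathbf 1$, this preserves $b=\mathbf 1$ in the unit model. The kernel of $s_I$ and all other rows are unchanged.

Suppose that $(w,\xi)$ shows $I$ to be $(0,\beta)$-active. Define $w'$, supported in $I$, by

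$$w'_I=T^{-1}w_I=\frac{w_I+(\delta/|I|)\mathbf 1}{1+\delta}.$$

Then $(TD_I)^Tw'_I=0$, $\mathbf 1^Tw'=1$, and $w'_i\ge\delta/(2d)=\alpha$ for $i\in I$. Hence the transformation maps the first event in the lemma into the second.

It remains to compare measures. Write the random columns of $[C\ D\ b]_I$ as $\bar X+\sigma G$, with $G$ standard Gaussian. Put $U=\Pi\bar X/\sigma$ and $V=\Pi G$. The transformation sends $G$ to $G+\delta(U+V)$. Its Jacobian is $(1+\delta)^\nu$, where $\nu\le(d-1)(d+1)$ is the dimension of the space on which $V$ is standard Gaussian. The logarithm of the Jacobian times the density ratio is therefore

$$\Lambda=\nu\ln(1+\delta)-\delta\langle G,U\rangle-\delta\|V\|^2-\tfrac12\delta^2\|U+V\|^2 .$$

Each of $\|U\|$, $\sqrt\nu$ and $\sqrt L$ is at most $S$. By (1), outside an event of probability $2e^{-L}$,

$$\langle G,U\rangle\le S\sqrt{2L},\qquad\|V\|^2\le\nu+4S\sqrt L\le5S^2 .$$

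Using $\ln(1+\delta)\ge\delta-\delta^2/2$, we then obtain

$$\Lambda\ge-6\delta S\sqrt L-6\delta^2S^2\ge-\ln2.$$

The change of variables formula completes the proof. □

The slack margin comes from a general property of Gaussian inequalities.

**Lemma 2.4** *Let $a_1,\dots,a_r$ be independent Gaussian vectors in $\mathbb R^q$, with covariance $\sigma^2\mathrm{Id}$ and arbitrary means, where $1\le r\le n$ and $1\le q\le k$. Let $H(\tau)$ be the probability that some unit vector $v$ satisfies $a_j^Tv\ge\tau$ for all $j$. Then*

$$H(0)\le14k\,H(\beta)+8kn^ke^{-L}.$$

*Proof* Divide the vectors by $\sigma$, so that they have identity covariance. The margin $\beta$ becomes $\varepsilon/\sqrt k$, where $\varepsilon=1/(10L\sqrt{\ln n})$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We first show that any list of at most $n$ reals $t_j$ satisfies

$$\prod_j\Phi(t_j)\le3\prod_j\Phi(t_j-\varepsilon)+e^{-L}. \tag{5}$$

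Put $\psi=-\ln\Phi$. We claim that

$$-\psi'=\varphi/\Phi\le5\sqrt{\ln n}\,\psi+1/n.$$

Recall that $\varphi(t)\le(1+t)(1-\Phi(t))$ for $t\ge0$. There are three cases.

- If $t\ge\sqrt{2\ln n}$, then $\varphi/\Phi\le2\varphi\le1/n$.
- If $0\le t\le\sqrt{2\ln n}$, then $\varphi/\Phi\le2(1+t)\psi\le5\sqrt{\ln n}\,\psi$.
- If $t<0$, then $\varphi/\Phi\le1+|t|\le3(\ln2+t^2/2)\le3\psi$.

Now let $\Psi(\tau)=\sum_j\psi(t_j-\tau)$. If $\Psi(0)>L$, then (5) is immediate. Otherwise, note that $\Psi'\le5\sqrt{\ln n}\,\Psi+1\le1/\varepsilon$ as long as $\Psi\le L+1$. Thus $\Psi(\varepsilon)\le\Psi(0)+1$, which proves (5).

Next, fix a signed coordinate vector $c$, and let $K=\{v\mid\|v\|_\infty\le1,\ c^Tv=1\}$. Consider the linear program

$$\max\{M\mid v\in K,\ a_j^Tv\ge M\text{ for all }j\}, \tag{6}$$

with ties broken lexicographically in $v$. Denote its value by $M^\star$. Its optimizer is a vertex, and so is determined by at most $q$ of the $a_j$ together with constraints of $K$. For each choice of these determining constraints, the other $a_j$ are independent of the resulting point and almost surely not tight there. Hence the set of tight indices almost surely has between $1$ and $q$ elements. There are at most $n^k$ such sets.

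Fix one of them, $E$, and let $(v_E,M_E)$ be the optimizer of (6) with only the constraints indexed by $E$. The tight set of (6) equals $E$ exactly when

(i) every constraint in $E$ is tight at $(v_E,M_E)$, and

(ii) $a_j^Tv_E>M_E$ for all $j\notin E$.

In that case $M^\star=M_E$. Given $(a_j)_{j\in E}$, the probability of (ii) is

$$\prod_{j\notin E}\Phi\!\left(\frac{(\mathbb Ea_j)^Tv_E-M_E}{\|v_E\|}\right).$$

For $l=0,1$, let $F_l$ be this product multiplied by the indicator that (i) holds and $M_E\in[l\varepsilon,(l+1)\varepsilon)$. It is a function of $(a_j)_{j\in E}$.

Let $h$ be the shift that adds $\varepsilon c$ to each $a_j$ with $j\in E$. It preserves $v_E$ and (i), and it increases $M_E$ by $\varepsilon$. Since $\|v_E\|\ge1$, inequality (5) gives $F_0\le3F_1(\cdot+h)+e^{-L}$. Also $\|h\|\le\varepsilon\sqrt k\le1/(3\sqrt L)$, so (2) gives

$$\mathbb EF_0\le6\,\mathbb EF_1+4e^{-L}.$$

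Different tight sets describe disjoint events. Summing over $E$ therefore yields

$$\Pr[M^\star\ge0]\le7\Pr[M^\star\ge\varepsilon]+4n^ke^{-L}.$$

Vectors in $K$ have norm at most $\sqrt k$, so $\Pr[M^\star\ge\varepsilon]\le H(\beta)$. Finally, every nonzero vector has a positive multiple in one of the $2q$ sets $K$. A union bound completes the proof. □

We can now prove the main result.

**Theorem 2.1** *If $P$ is $\sigma$-smoothed, with $n>d\ge k\ge2$ and $\sigma\le(2d\ln n)^{-1/2}$, then*

$$\mathbb Ef(\pi_{\mathbb X}P)\le2000\,k\left(\frac{400\,k^{1/4}d^{3/2}\ln n}{\sigma}\right)^{k-1}. \tag{7}$$

*Proof* Fix $I$ with $d-k+1\le|I|\le d$, and condition on its rows. This decides whether $W$ contains a nonzero vector supported in $I$. Almost surely the kernel of $s_I$ has dimension $q=d+1-|I|\le k$. In a basis of this kernel that is orthonormal for $|\cdot|$, the functionals $s_j$ with $j\notin I$ are independent Gaussian vectors with covariance $\sigma^2\mathrm{Id}$.

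Apply Lemma 2.4, remove the conditioning, and apply Lemma 2.3. The result is

$$\Pr[I\text{ is }(0,0)\text{-active}]\le28k\Pr[I\text{ is }(\alpha,\beta)\text{-active}]+12kn^ke^{-L}.$$

There are at most $n^d$ sets $I$, and $e^{-L}=n^{-2d}$. By Lemma 2.1,

$$\mathbb Ef(\pi_{\mathbb X}P)\le28k\,\mathbb EN(\alpha,\beta)+12k. \tag{8}$$

Let $\Omega$ be the event that every row of $[C\ D\ b]$ has norm at most $4$. In both models the mean of a row has norm at most $\sqrt2$. By (1), its noise has norm at most $1+\sqrt2$, except with probability $e^{-L}$. The complement of $\Omega$ therefore contributes at most $n^{d+1}e^{-L}\le1$ to $\mathbb EN(\alpha,\beta)$.

Now fix data in $\Omega$ and in general position. For each $(\alpha,\beta)$-active set $I$, choose $w^I$ and $\xi^I=(x,y,t)$ as in (3), and put

$$z_I=(x,t),\qquad g_I=(-C^Tw^I,\ b^Tw^I).$$

We have $z_I\ne0$ because $D_I$ has full column rank. We have $g_I\ne0$ because the rows of $[C\ D\ b]_I$ are independent. Both vectors have norm at most $4$; for $z_I$ in the unit model, use $t=C_ix+D_iy$ with $i\in I$.

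Since $D^Tw^I=0$, any two such sets $I,I'$ satisfy

$$g_I^Tz_{I'}=(w^I)^Ts(\xi^{I'}). \tag{9}$$

This number is nonnegative, and it vanishes when $I=I'$. It is at least $\alpha\beta$ when $I$ has an element outside $I'$, and of two distinct sets at least one has an element outside the other.

After normalizing the vectors, Lemma 2.2 applies with

$$\eta=\frac{\alpha\beta}{16}\ge\frac{\sigma^2}{10^4\,k^{1/2}d^3\ln^2n}.$$

Hence $N(\alpha,\beta)\le64\,(400k^{1/4}d^{3/2}\ln n/\sigma)^{k-1}$. Substituting into (8) gives (7). □

### 2.1 Random Subspaces

Each margin in (4) contributes one factor $\sigma$ to $\eta$. A random subspace provides a multiplier margin that does not depend on $\sigma$. This idea is used for planes in [10], and Lemma 2.2 extends it to every dimension.

**Theorem 2.2** *Under the assumptions of Theorem 2.1, let $\mathbb X$ instead be a uniformly random $k$-dimensional subspace, independent of $P$. Then, for an absolute constant $c_0$,*

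$$\mathbb Ef(\pi_{\mathbb X}P)\le c_0k^2\ln(1/\sigma)\left(\frac{c_0kd^3\ln^{5/2}n}{\sigma}\right)^{(k-1)/2}.$$

*For fixed $d$ and $k$, no bound polylogarithmic in $n$ has a smaller power of $1/\sigma$.*

*Proof* Write $A$ for the $n\times d$ constraint matrix, so that $D^Tw=0$ reads $A^Tw\in\mathbb X$. Take $\mathbb X$ to be the row space of a standard Gaussian $k\times d$ matrix $Z$. Inequality (8) still holds, by conditioning on $Z$. Put $\gamma=1/(40\sqrt k\,dL)$. Call $I$ *firm* if it is $(\alpha,\beta)$-active with a multiplier that also satisfies $w_i\ge\gamma\|A^Tw\|$ for all $i\in I$.

Fix data in $\Omega$ and a set $I$ with $|I|\le d$. Let $\kappa=1/(12d\sqrt L)$. For each signed coordinate vector $c\in\mathbb R^k$, put $h_c=\kappa c\mathbf 1^TA_I$. Then $\|h_c\|\le1/(3\sqrt L)$. Except with probability $e^{-L}$, the operator norm of $Z$ is at most $\sqrt k+\sqrt d+\sqrt{2L}$ [19], and then that of each $Z+h_c$ is at most $3\sqrt L$.

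Suppose that this holds and that $I$ is $(\alpha,\beta)$-active for $Z$, with $A^Tw=Z^Tv$. Choose $c$ with $c^Tv\ge\|v\|/\sqrt k$, and obtain $w'$ by adding $\kappa c^Tv$ to each entry of $w_I$. Then $A^Tw'=(Z+h_c)^Tv$. For $i\in I$,

$$w'_i\ge\kappa\|v\|/\sqrt k\ge\gamma\|A^Tw'\|,\qquad w'_i\ge\alpha\mathbf 1^Tw',$$

where the last inequality uses $\alpha\le1/d$. Thus $I$ is firm for $Z+h_c$. By (2), with probabilities taken over $Z$,

$$\Pr[I\text{ is }(\alpha,\beta)\text{-active}]\le4k\Pr[I\text{ is firm}]+3ke^{-L}. \tag{10}$$

To count the firm sets, rescale each multiplier so that $\max\{\|A^Tw\|,\sigma|b^Tw|\}=1$. Since $|b^Tw|\le4\cdot\mathbf 1^Tw$, its entries in $I$ are then at least $\min\{\gamma,\alpha/(4\sigma)\}=\gamma$.

Group the firm sets by the least power of two $\omega\ge\max\{1,|b^Tw|\}$. There are at most $\log_2(1/\sigma)+2$ groups. Within a group, use the vectors

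$$z_I=(x,\omega t),\qquad g_I=(-A^Tw,\ b^Tw/\omega)$$

in $\mathbb X\times\mathbb R$. They are almost surely nonzero, as before, and satisfy (9). From $|t|\le4$ and $|t\,b^Tw|=|x^TA^Tw|\le1$ we get $\|z_I\|\le9$, while $\|g_I\|\le2$. Lemma 2.2 applies to each group with

$$\eta=\frac{\gamma\beta}{18}=\frac{\sigma}{28800\,kd^3\ln^{5/2}n}.$$

Together with (8) and (10), this proves the upper bound.

For the last statement we use the standard approximation of a ball. In the unit model, let the means form a $\sqrt\sigma$-net of the unit sphere, with $n=O(\sigma^{-(d-1)/2})$. In the full model, append the entry $1$ and halve each row. With probability at least $1/2$, the polyhedron $P$ lies between concentric balls of radii $1\pm\varepsilon$, where $\varepsilon=O(\sigma\sqrt{\ln(1/\sigma)})$. The same is then true of every projection. Each facet of the projection has diameter $O(\sqrt\varepsilon)$, and the total area of the facets is at least that of the inner sphere. Their number is therefore at least a constant times $\varepsilon^{-(k-1)/2}$. □

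### 2.2 Computing the Projection

General position also makes the facets easy to list. The following procedure is a simple form of the gift-wrapping method of [20].

**Corollary 2.1** *Under the assumptions of Theorem 2.1, and for fixed $k$, an irredundant description of $\pi_{\mathbb X}P$ can almost surely be computed with an expected number of linear programs and arithmetic operations that is polynomial in $n$, $d$ and $1/\sigma$. Each program has at most $n$ constraints and $d$ variables.*

*Proof* One linear program finds a point of $P$ or shows that $P$ is empty. Assume that $P$ is nonempty and in general position. The rows of $[C\ D]$ that are tight at any point are independent. Hence $P$ is full-dimensional, and a face with tight set $I$ has dimension $d-|I|$.

For the sets $I$ assigned to faces in Lemma 2.1, the matrix $D_I$ has full column rank. The projection is therefore injective on the preimage of each proper face. Consequently facets have $|I|=d-k+1$ and ridges have $|I|=d-k+2$. The sets of two adjacent facets differ by one exchange, so each facet has at most $dn$ candidate neighbors.

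A candidate $I$ gives a facet exactly when $D_I^Tw_I=0$ has a positive solution and some point of $P$ is tight on $I$. This is tested with one linear system and one linear program. The facet inequality is $w^TCx\le w^Tb$.

To find initial facets, maximize along the $2k$ coordinate rays from a point of $\pi_{\mathbb X}P$. If all these programs are unbounded, the projection is $\mathbb X$. Otherwise, each bounded program has a basic optimal dual solution, whose support has $d-k+1$ elements and passes the test above. The facet adjacency graph is connected unless the projection is a slab, by Balinski's theorem applied to the polar [21]. For a slab, the rays find both facets.

A graph search thus lists all facets with at most $2k+1+dn\,f(\pi_{\mathbb X}P)$ linear programs. Theorem 2.1 completes the proof. □

## 3 Attaining the Bound via Parametric Linear Programming

Let $P\subseteq\mathbb R^p\times\mathbb R^{d-p}$ be $\sigma$-smoothed, with $1\le p<d$, and fix a cost vector $c\ne0$. Consider the PLP

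$$V^\star(\theta)=\min_u\{c^Tu\mid(\theta,u)\in P\}. \tag{11}$$

A *critical region* is a maximal $p$-dimensional polyhedron on which $V^\star$ is finite and affine.

**Corollary 3.1** *If $n>d$ and $\sigma\le(2d\ln n)^{-1/2}$, the expected number of critical regions of (11) is at most the right-hand side of (7) with $k=p+1$. Almost surely the optimizer is unique and affine on each region.*

*Proof* Rotate $u$ so that the cost is a positive multiple of one coordinate $J$. As in [1], the graph of $V^\star$ is then, up to this multiple, the lower boundary of the projection onto $(\theta,J)$. Distinct critical regions give distinct facets, so Theorem 2.1 applies. The second claim follows from the injectivity shown in the proof of Corollary 2.1. □

For the lower bound, fix $p\ge1$ and $m\ge2$. Write $u_{l,0}=\theta_l$, and consider the PLP

$$\min_{J,u}\ J \tag{12a}$$

$$\text{s.t.}\quad\pm(u_{l,i-1}-2^{-i})-u_{l,i}\le0,\qquad1\le l\le p,\ \ 1\le i\le m, \tag{12b}$$

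$$\sum_{l=1}^p\sum_{i=1}^m2^{-i}u_{l,i}-J\le0. \tag{12c}$$

Here $n=2pm+1$ and $d=p(m+1)+1\ge3p+1$.

**Lemma 3.1** *Change each coefficient and right-hand side of (12b)–(12c), including the zero entries, by at most $\rho=2^{-m}/(8d^2)$. The resulting PLP has at least $2^{pm}$ critical regions, and the projection onto $(\theta,J)$ has at least $2^{pm}$ facets.*

*Proof* Choose signs $\epsilon_{l,i}\in\{-1,1\}$. They select one constraint from each pair in (12b). Let $I$ consist of the selected constraints and (12c). We first construct a primal and a dual solution for the unperturbed data. Set

$$u_{l,m}=2^{-m-1},\qquad u_{l,i-1}=2^{-i}+\epsilon_{l,i}u_{l,i},$$

$$w_{l,m}=2^{-m},\qquad w_{l,i}=2^{-i}+\epsilon_{l,i+1}w_{l,i+1}.$$

Choose $J$ so that (12c) is tight, and give (12c) the multiplier $1$. Backward induction gives

$$2^{-m-1}\le u_{l,i}\le2^{-i}-2^{-m-1},\qquad2^{-m}\le w_{l,i}\le2^{1-i}-2^{-m}.$$

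All constraints in $I$ are tight, and each remaining constraint has slack $2u_{l,i}\ge2^{-m}$. Moreover, $\|w\|_1\le d$ and $\|(\theta,u,J,1)\|_1\le d$.

Let $B$ be the square matrix formed by the coefficients of the decision variables in the rows $I$. By construction $B^Tw=-e_J$, where $e_J$ is the coordinate vector of $J$. Every entry of $B^{-1}$ has absolute value at most one. Indeed, forward substitution gives entries $0,\pm1$ in the rows for $u$, and the row for $J$ is $-w^T$.

Let $\tilde B$ be the perturbed matrix. Since $d^2\rho\le1/2$, the Neumann series shows that $\tilde B$ is invertible, and that the $\infty$-operator norms of $\tilde B^{-1}$ and $\tilde B^{-T}$ are at most $2d$.

Keep $\theta$ fixed. At the old point, the perturbation changes each slack by at most $d\rho$. Restoring equality in the rows $I$ moves each decision variable by at most $2d^2\rho$. Every other row has coefficients of $1$-norm at most $3$, so its slack changes in total by at most $7d^2\rho<2^{-m}$. Similarly, the solution of $\tilde B^T\tilde w=-e_J$ satisfies $\|\tilde w-w\|_\infty\le2d^2\rho<2^{-m}$.

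All multipliers in $I$ and all slacks outside $I$ thus remain positive. The basis $I$ is therefore optimal on a neighborhood of $\theta$. The polyhedron is full-dimensional, since the tight rows are independent, so we obtain a critical region and a facet of the projection.

Because $\tilde w>0$, the rows in $I$ are tight throughout the preimage of this facet. At the constructed point no other row is tight. Hence the facet determines $I$, and the $2^{pm}$ sign choices give distinct facets and regions. □

**Theorem 3.1** *Let $k,m\ge2$, and put*

$$d=(k-1)(m+1)+1,\qquad n=2(k-1)m+1,\qquad\sigma=\frac{2^{-m}}{32d^7}.$$

*In each of the two models there is a $\sigma$-smoothed polyhedron whose projection onto a fixed $k$-dimensional subspace has, with probability at least $1/2$, at least*

$$2^{m(k-1)}=(32d^7\sigma)^{-(k-1)}$$

*facets. The associated PLP with $k-1$ parameters then has at least $2^{m(k-1)}$ critical regions. Consequently, for each fixed $k$, no bound polynomial in $n$ and $d$ can have a smaller power of $1/\sigma$ than those of Theorem 2.1 and Corollary 3.1.*

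*Proof* Take (12) with $p=k-1$, and write its constraints as $a_j^T\zeta\le b_j$ with $\zeta\in\mathbb R^d$. Then $\|a_j\|\le\sqrt d$.

Let $o$ be the point with $u_{l,i}=i+1$ for $0\le i\le m$ and with slack $1$ in (12c). Its coordinates lie in $[0,d]$, and its slacks $r_j$ lie in $[1,2d]$. In the coordinates $\zeta'=\sqrt d(\zeta-o)$, the constraints become

$$\bar a_j^T\zeta'\le1,\qquad\bar a_j=\frac{a_j}{r_j\sqrt d},\qquad\|\bar a_j\|\le1 .$$

This change of coordinates does not affect the number of facets or regions. Use the means $\bar a_j$ in the unit model and $(\bar a_j,1)/2$ in the full model.

With probability at least $1-4d(d+1)e^{-d^2/2}\ge1/2$, every noise entry has absolute value at most $d\sigma$. In either model, the system $\bar a_j^T\zeta'\le1$ is then perturbed entrywise by at most $\tau=2d\sigma$.

Multiply row $j$ by $r_j$ and return to the coordinates $\zeta$. The coefficients have changed by at most $2d^{3/2}\tau$, and the right-hand sides by at most $2d(1+d^{5/2})\tau$. Both quantities are at most $2d^4\tau=\rho$, so Lemma 3.1 applies.

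Finally, fix $k$ and let $m\to\infty$. Then $n$ and $d$ are $O(\ln(1/\sigma))$, and the expected number of facets or regions is at least $\sigma^{-(k-1)+o(1)}$. This proves the last claim. □

## 4 Example

Take $p=1$ and $m=2$ in (12). The value function is

$$V^\star(\theta)=\tfrac12\left|\theta-\tfrac12\right|+\tfrac14\left|\,\left|\theta-\tfrac12\right|-\tfrac14\right| .$$

The four sign choices in Lemma 3.1 give the following solutions, with $u_2=1/8$ and $w_2=1/4$ in each case.

| $(\epsilon_1,\epsilon_2)$ | $\theta$ | $u_1$ | $w_1$ | Slope of $V^\star$ |
|---|---|---|---|---|
| $(-,+)$ | $1/8$ | $3/8$ | $3/4$ | $-3/4$ |
| $(-,-)$ | $3/8$ | $1/8$ | $1/4$ | $-1/4$ |
| $(+,-)$ | $5/8$ | $1/8$ | $1/4$ | $1/4$ |
| $(+,+)$ | $7/8$ | $3/8$ | $3/4$ | $3/4$ |

Thus $V^\star$ interpolates the parabola $(\theta-1/2)^2+1/16$ at the multiples of $1/4$ in $[0,1]$.

For general $m$ the same construction has $2^m$ pieces. Its multiplier and slack margins are both $2^{-m}$, so the separation in (9) is of order $4^{-m}$. An argument that requires the perturbation to be smaller than this separation gives only about $\sigma^{-1/2}$ pieces. Lemma 3.1 requires it to be smaller than each margin separately, which gives about $\sigma^{-1}$ pieces.

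## 5 Conclusions

Under Gaussian perturbation of normalized data, the largest expected size of a projection onto a fixed $k$-dimensional subspace has noise exponent exactly $k-1$, among bounds polynomial in $n$ and $d$. Through the correspondence of [1], a linear program with $p$ parameters has exponent exactly $p$. For fixed $k$, the projection can be computed with an expected polynomial number of linear programs, and choosing the subspace at random halves the exponent of the size bound. The best dependence on $d$ and the effect of perturbations that preserve the structure of control problems are not settled here.
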